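# Personalized Federated Learning under Arbitrary Mixtures: Minimax Rates without Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Marfoq et al. (2021) proposed to model heterogeneity in federated learning by assuming that every client's distribution is a mixture of $M$ unknown distributions. Their analysis also needs identical input marginals and well-specified components, and it guarantees only stationarity of an empirical likelihood. We determine how much clients gain from collaboration under the mixture assumption alone.

For every class of VC dimension $d$, every $M\ge2$, and $T$ clients with $N$ samples each, the minimax average excess risk is, up to universal constants,
$$\min\Big\{1,\ \sqrt{d/N},\ \sqrt{M/N+Md/(NT)}\Big\}.$$
The components are arbitrary and need not be learnable, separated or identifiable. We also identify which clients benefit: an explicit function of the mixture weights gives each client's local minimax risk, up to an additive $\sqrt{M/N}$. Serving an unseen client with excess risk $\varepsilon$ takes $\Theta(M^2d/\varepsilon^4)$ training clients when each holds two samples. For smooth losses, a polynomial-time client-server algorithm gives analogous guarantees on the clients' true risks, and these guarantees are global when the loss is convex.

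## 1 Introduction

In federated learning (FL), clients with different data distributions train models together [1]. When no single model suits everyone, each client receives a personalized one. This is worthwhile only if a client can learn from the others something it could not learn alone, which requires a link between their distributions. Marfoq, Neglia, Bellet, Kameni and Vidal [2] proposed such a link: each local distribution is a mixture of the same $M$ unknown components, with client-specific weights. Their motivating question was when collaboration is guaranteed to help.

Their algorithm, FedEM, fits the mixture by maximum likelihood. Its analysis assumes that the components share one input marginal and that their conditional laws belong to a known parametric family. It shows convergence to a stationary point, which does not bound any client's risk. They note that dropping the common marginal would call for generative models. For arbitrary components that route is closed: an arbitrary distribution cannot be estimated in total variation from finitely many samples, and the weights need not be identifiable. We show that neither the components nor the weights have to be estimated.

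**Previous work on the benefit of collaboration.** One line of work estimates the mixture. It includes federated EM with Gaussian input models [3], local statistical guarantees for parametric federated EM [4], and the recovery of task-specific models under realizability [5]. Nonparametric components have been recovered on finite domains [6], under identifiability conditions [7], and for smooth densities [8]. All these results restrict the components or the weights.

A second line restricts the predictors. If $k$ hypotheses suffice to serve all clients, the total sample complexity scales as $kd+T$, up to logarithms and the dependence on accuracy [9, 10]. Related bounds hold for shared representations [11, 12]. Mixtures do not fit these settings well. They can have $2^{\lfloor M/2\rfloor}$ different optimal classifiers, and discretizing the weights makes $k$ exponential in $M$.

A third line reweights the clients' datasets, using known discrepancies [13] or estimated kernel mean embeddings [14]. The closest result is due to Mansour et al. [15]. For a target that is a mixture of $p$ *observed* sources and holds $N$ samples, they compete with the best source weights at a price $\tilde O(\sqrt{p/N})$. In our problem no component is observed. Treating every client as a source gives a price $\sqrt{T/N}$, which is vacuous when there are more clients than local samples. For general collections of sources, adaptation can be impossible [16].

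**Our contributions.** We assume only the mixture structure and work in the agnostic PAC model.

1. We find the minimax average excess risk for every VC class, with no logarithmic gap (Corollary 3.3). A client needs about $M/\varepsilon^2$ samples instead of $d/\varepsilon^2$, provided the federation holds $Md/\varepsilon^2$ in total. The upper bound extends to all bounded losses with $O(1/\sqrt N)$ Rademacher complexity.
2. For smooth losses, our algorithm runs in polynomial time and needs only stationary points of weighted empirical risks. It controls the gradients of the clients' true risks, and their excess risks under convexity (Theorem 3.4).
3. We characterize the risk of each individual client, for every weight matrix (Theorem 4.1 and Corollary 4.2). The estimator knows neither the weights nor $M$, and its rate is never worse than that of local training.
4. We find the number of small clients needed to serve an unseen one (Corollary 4.3). Two samples per training client suffice, and one does not.

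To our knowledge, the mixture assumption alone was not previously known to allow learning of general VC classes with a local sample size independent of $d$ and $T$ and a number of clients polynomial in $M$ and $d$.

The starting observation is that the vector of the $T$ clients' risks at a hypothesis $h$ lies in an $M$-dimensional subspace that does not depend on $h$. We combine it with several known tools:

- leverage scores and design updates from optimal design [17, 18], also used for misspecified bandits [19];
- products of independent subsamples, which remove the bias caused by noise [6, 20];
- moduli of continuity [21] and minimum-distance estimation [22].

**Paper outline.** Section 2 states the problem and the lower bounds. Section 3 presents the client-server algorithm and the minimax rate. Section 4 treats individual and unseen clients, and Section 5 concludes. Proofs are in the appendices.

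## 2 Problem Formulation

Client $t$ has a distribution $\mathcal D_t$ on $\mathcal Z=\mathcal X\times\mathcal Y$ and holds $n_t\ge1$ samples from it. All samples are independent. Clients in $[T]=\{1,\dots,T\}$ take part in training, and $n=\sum_{t\le T}n_t$. Other clients, called *unseen*, may arrive later.

Given a class $\mathcal H$ and a loss $l(h;z)\in[0,1]$, let $\mathcal L_t(h)=\mathbb E_{z\sim\mathcal D_t}\,l(h;z)$ be the risk of client $t$ and $\hat{\mathcal L}_t(h)$ its empirical risk. The client wants a hypothesis $\hat h_t$ with small excess risk
$$\mathcal E_t=\mathcal L_t(\hat h_t)-\inf_{h\in\mathcal H}\mathcal L_t(h).$$

The letters $c,C$ denote positive universal constants, and $A\lesssim B$ means $A\le CB$. Unlabelled norms and distances are Euclidean, and $P_W$ is the orthogonal projector onto a subspace $W$. To avoid measurability issues, we take $\mathcal H$ countable (except in Section 3.3) and assume that the algorithms' selections are measurable.

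### 2.1 Learning under an Unrestricted Mixture

**Assumption 1.** There are distributions $\tilde{\mathcal D}_1,\dots,\tilde{\mathcal D}_M$ on $\mathcal Z$ and weight vectors $\pi_t$ in the simplex $\Delta^M$ such that $\mathcal D_t=\sum_m\pi_{tm}\tilde{\mathcal D}_m$ for every client $t$.

This is Assumption 1 of [2]. We write $\Pi$ for the matrix with rows $\pi_t$, and $\tilde{\mathcal L}_m$ for the risk under $\tilde{\mathcal D}_m$. The second assumption concerns only the hypothesis class.

**Assumption 2.** There is $d\ge1$ such that $\mathbb E\sup_{h}\big|\sum_{i\le k}\epsilon_i\,l(h;z_i)\big|\le\sqrt{dk}$ for all $k$ and all $z_1,\dots,z_k\in\mathcal Z$, where the $\epsilon_i$ are independent uniform signs.

By the *VC setting* we mean classification with labels $\pm1$, the 0–1 loss, and any class of VC dimension $d\ge1$. Assumption 2 then holds with $Cd$ in place of $d$ [23, Section 8.3], which changes our bounds only by constants. Local training has excess risk of order $\min\{1,\sqrt{d/n_t}\}$. For $\delta\in(0,1)$ we put $d_\delta=d+\log(1/\delta)$.

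The next quantity measures how well the training clients cover client $t$.

**Definition 1 (Collaboration modulus).** For $a,b\ge0$,
$$\omega_t(a,b)=\max\Big\{\langle\pi_t,v\rangle:\ v\in[-1,1]^M,\ \sum_{s=1}^T\big(\sqrt{n_s}\,|\langle\pi_s,v\rangle|-b\big)_+^2\le a\Big\}.$$
We also set $\rho_t(b)=\min\{\omega_t(d,b),\sqrt{d/n_t}\}$.

Think of $v$ as a change in the component risks. The modulus is the largest effect on client $t$ of a change that the training clients barely notice. It is nondecreasing in $a$ and $b$, and rescaling $v$ shows that
$$\omega_t(K^2a,Kb)\le K\,\omega_t(a,b)\qquad\text{for }K\ge1.\tag{1}$$

### 2.2 Three Impossibility Results

The following bounds hold in the VC setting for every class. They apply to all algorithms, including randomized and improper ones with access to all raw data. The proofs are in App. A.

**Proposition 2.1 (Average client).** *Let $M\ge2$ and $n_t=N$ for all $t$, and define*
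$$\varepsilon^*=\min\Big\{1,\ \sqrt{\frac dN},\ \sqrt{\frac MN+\frac{Md}{NT}}\Big\}.\tag{2}$$
*For every algorithm there is an instance of Assumption 1 on which $\frac1T\sum_t\mathcal E_t\ge c\,\varepsilon^*$ with probability at least $1/7$.*

For the second bound, fix $\Pi$, a client $t$ (possibly unseen) and $b\ge0$. Let $\mathcal N_b$ be the set of weight matrices $\Pi'$ with $M+2$ columns such that
$$\pi_t'=(\pi_t,0,0),\qquad\|\pi_s'-(\pi_s,0,0)\|_1\le 2b/\sqrt{n_s}\quad(s\in[T]).$$
Each client's weights may thus move by about $b$ times its own sampling resolution. The set $\mathcal N_0$ contains only $\Pi$, padded with zeros.

**Proposition 2.2 (Individual client).** *There is $\Pi'\in\mathcal N_b$ such that, for every algorithm, even one that knows $\Pi'$, some choice of components gives $\mathcal E_t\ge\rho_t(b)/32$ with probability at least $1/7$.*

In the *population model*, the weight vectors of the $T$ training clients and of one unseen client are drawn i.i.d. from an unknown law on $\Delta^M$. Each training client has $N$ samples, and the unseen client has $N'$.

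**Proposition 2.3 (Unseen client).** *Let $2\le M\le d$, $N\le c/\varepsilon^2$ and $N'\le cd/\varepsilon^2$. Suppose that $N=1$ or $T\le cM^2d/(N^2\varepsilon^4)$. Then for every algorithm there is an instance of the population model on which the unseen client's excess risk exceeds $\varepsilon$ with probability at least $1/7$.*

### 2.3 The Modulus in Existing Frameworks

**Clustered FL.** Suppose that $k$ training clients, with $N$ samples each, have weight vector $\pi_t$. Keeping only their terms in Definition 1 gives
$$\omega_t(a,b)\le \frac b{\sqrt N}+\sqrt{\frac a{kN}}.\tag{3}$$

**Adaptation from observed sources.** If $T=M$ and client $m$ samples from $\tilde{\mathcal D}_m$, the Cauchy–Schwarz inequality gives $\omega_t(a,0)^2\le a\sum_m\pi_{tm}^2/n_m$. This is the skewness term of [15].

**General weights.** For $t\in[T]$, let $\lambda_t=\pi_t^\top\big(\sum_sn_s\pi_s\pi_s^\top\big)^+\pi_t$. Then $\omega_t(a,0)^2\le a\lambda_t$ and $\sum_tn_t\lambda_t\le M$.

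## 3 Federated Risk Denoising

### 3.1 Centralized Denoising

Define the true and empirical *profiles* of a hypothesis by
$$u(h)=\big(\sqrt{n_t}\,\mathcal L_t(h)\big)_{t\le T},\qquad a(h)=\big(\sqrt{n_t}\,\hat{\mathcal L}_t(h)\big)_{t\le T}.$$
Under Assumption 1, all true profiles lie in the subspace
$$U=\big\{(\sqrt{n_t}\langle\pi_t,v\rangle)_{t\le T}:v\in\mathbb R^M\big\},\qquad\dim U\le M.$$
Moreover, with high probability $\|a(h)-u(h)\|\lesssim\sqrt{T+d}$ for all $h$ (Lemma B.2). The dimension $d$ appears only once, because a single hypothesis cannot overfit all clients at the same time.

Personalization, however, lets each client choose a different hypothesis. The next observation controls the cost of this freedom.

**Proposition 3.1.** *Let $W\subseteq\mathbb R^T$ be a subspace, and let $\ell_t$ be the $t$-th diagonal entry of $P_{U+W}$. If $u\in U$, $\|a-u\|\le\gamma$ and $\|a-P_Wa\|\le\gamma'$, then*
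$$|(P_Wa)_t-u_t|\le\sqrt{\ell_t}\,(\gamma+\gamma')\quad\text{for all }t.$$
*Furthermore, $\sum_t\ell_t\le M+\dim W$.*

*Proof.* The vector $y=P_Wa-u$ lies in $U+W$ and has norm at most $\gamma+\gamma'$. Hence $y_t$ is the inner product of $y$ with the $t$-th row of $P_{U+W}$, and that row has norm $\sqrt{\ell_t}$. Finally, $\sum_t\ell_t=\dim(U+W)$. ∎

The numbers $\ell_t$ do not depend on $a$. It is therefore enough to find *any* subspace $W$ of dimension $O(M)$ that is close to all empirical profiles. It need not be close to $U$, which is why no identifiability or eigenvalue condition appears.

### 3.2 Client-Server Algorithm

The server builds $W$ from a few vectors, which we call *probes*. For a positive semidefinite $T\times T$ matrix $S$ and a noise level $\gamma$, let
$$q_S(a)=a^\top(I+S)^{-1}a/\gamma^2.$$

> **Algorithm 1 (FedSpan).** Input: $M$ and $\gamma$. Set $S=0$ and $\eta=1/(4M+1)$.
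>
> 1. Let $P$ project onto the eigenvectors of $S$ with eigenvalue larger than 1. Assign to client $t$ the objective $\mathcal L_t^P=\sum_sP_{ts}\sqrt{n_s/n_t}\,\hat{\mathcal L}_s$.
> 2. Obtain a probe $a\in\mathbb R^T$ from a search routine.
> 3. If $q_S(a)\le10$, stop. Otherwise set $S\leftarrow(1-\eta)S+\eta M\,aa^\top/\gamma^2$ and return to step 1.

For a general class, the search routine returns a profile $a(h)$ that maximizes $q_S$ up to a factor $\kappa\ge1$. Evaluating a candidate $h$ takes one scalar from each client. After the algorithm stops, $\hat h_t$ is a minimizer of $\mathcal L_t^P$ over $\mathcal H$, up to an additive $1/\sqrt n$. This is weighted empirical risk minimization with possibly negative weights. In this subsection both optimizations are treated as oracles.

**Theorem 3.2.** *Under Assumptions 1 and 2, run FedSpan with $\gamma=16\sqrt{2T+d_\delta}$. With probability at least $1-\delta$, it stops after at most $2M\big(1+\log(1+n/\gamma^2)\big)$ updates, and*
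$$\sum_{t=1}^T\frac{n_t}n\,\mathcal E_t^2\ \lesssim\ \kappa\,\frac{M(T+d_\delta)}n.\tag{4}$$

The proof is in App. B. Take $\kappa=2$, and use local training instead whenever its rate is smaller. Together with Proposition 2.1, this gives the minimax rate.

**Corollary 3.3.** *In the VC setting, let $M\ge2$ and $n_t=N$ for all $t$. The smallest average excess risk that can be guaranteed with probability $9/10$ under Assumption 1 is $\Theta(\varepsilon^*)$, with $\varepsilon^*$ as in (2).*

**Remark 1 (Approximate mixtures).** Suppose only that some functions $\mathcal L_t^\circ$ spanning a space of dimension at most $M$ satisfy $\sum_t\frac{n_t}n\|\mathcal L_t-\mathcal L_t^\circ\|_\infty^2\le\beta^2$. Run FedSpan with $\gamma+\beta\sqrt n$ in place of $\gamma$. The same proof, applied to the profiles of the $\mathcal L^\circ_t$, gives (4) with an additional term $\kappa M\beta^2$.

### 3.3 Polynomial Time for Smooth Losses

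For differentiable models, no global optimization oracle is needed. We replace Assumption 2 and the bound $l\in[0,1]$ by the following.

**Assumption 3.** Hypotheses are indexed by a compact convex set $\Theta\subset\mathbb R^p$ of diameter at most $R$, and all risks are finite. The gradient $\nabla l(\cdot\,;z)$ is $L$-Lipschitz and has norm at most $B$. For all $t$, $\theta\in\Theta$ and $y\in\mathbb R^p$,
$$\mathbb E_{z\sim\mathcal D_t}\exp\langle y,\nabla l(\theta;z)-\nabla\mathcal L_t(\theta)\rangle\le\exp(\sigma^2\|y\|^2/2).$$

We measure stationarity by $\mathcal G(F,\theta)=\operatorname{dist}(-\nabla F(\theta),\mathsf N_\Theta(\theta))$, where $\mathsf N_\Theta$ is the normal cone. At interior points this is $\|\nabla F(\theta)\|$. Let $\hat G(\theta)$ be the $T\times p$ matrix with rows $\sqrt{n_s}\,\nabla\hat{\mathcal L}_s(\theta)^\top$. The search routine now has two steps.

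- For each $t$, run projected gradient descent on $\mathcal L_t^P$ to find $\theta_t$ with $\mathcal G(\mathcal L_t^P,\theta_t)\le\gamma/\sqrt n$.
- Return the probe $\hat G(\theta_t)y$ that maximizes $q_S$ over $t\in[T]$ and unit vectors $y$. This takes $T$ eigenvector computations.

When the algorithm stops, client $t$ keeps its current $\theta_t$.

**Theorem 3.4.** *Under Assumptions 1 and 3, let*
$$\gamma^2=C\sigma^2\big(T+p\log(2+LRn/\sigma)+\log(1/\delta)\big).$$
*Each search takes at most $\lceil8LBRn^2/\gamma^2\rceil$ projected gradient steps per client. With probability at least $1-\delta$, FedSpan stops after at most $2M\big(1+\log(1+nB^2/\gamma^2)\big)$ updates, and*
$$\sum_{t=1}^T\frac{n_t}n\,\mathcal G(\mathcal L_t,\theta_t)^2\le\frac{182M\gamma^2}n.\tag{5}$$
*On the same event:*

- *if the risks $\mathcal L_t$ are convex, then $\sum_t\frac{n_t}n\mathcal E_t^2\le182R^2M\gamma^2/n$;*
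- *if they are $\mu$-strongly convex, then $\sum_t\frac{n_t}n\mathcal E_t\le91M\gamma^2/(\mu n)$.*

The proof is in App. B. Bound (5) concerns the clients' true risks. It is of order $\sigma^2M(T+p)/n$ up to a logarithm, whereas purely local gradients can have mean squared error $\sigma^2Tp/n$. The theorem covers, for example, logistic regression with bounded features under arbitrary, misspecified components with different input marginals.

## 4 Individual and Unseen Clients

### 4.1 A Guarantee for Every Client

An average bound does not say which clients gain. We now learn a low-dimensional space of *risk functions*, within which any client can locate its own. This estimator is statistical, and we claim no running-time bound for it.

Assume $n_s\ge2$ for $s\in[T]$. Each training client forms two disjoint *shared folds* of size $\max\{1,\lfloor n_s/3\rfloor\}\ge n_s/5$ and keeps the rest as its *personal fold*. An unseen client uses all its data as its personal fold. Let $a^1(h)$ and $a^2(h)$ be the empirical profiles on the shared folds, still scaled by $\sqrt{n_s}$. Let $\hat{\mathcal L}^3_t$ be the empirical risk on the personal fold.

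Let $\Phi$ be the set of finitely supported $\varphi:\mathcal H\to\mathbb R$ with $\sum_h|\varphi(h)|\le1$. For a scalar or vector function $f$ on $\mathcal H$, put $f(\varphi)=\sum_h\varphi(h)f(h)$. For a space $V$ of functions, write $\varphi\perp V$ if $f(\varphi)=0$ for all $f\in V$.

**Definition 2 (Admissible space).** A finite-dimensional space $V$ of bounded functions on $\mathcal H$ is *admissible* if every $\varphi\in\Phi$ with $\varphi\perp V$ satisfies
$$\langle a^1(\varphi),a^2(\varphi)\rangle\le\Gamma\qquad\text{and}\qquad\operatorname{dist}\big(a^1(\varphi),[-b_0,b_0]^T\big)\le C_0\sqrt{d_\delta}.\tag{6}$$
Here $\Gamma=C_0(d_\delta+\sqrt{Td_\delta})$, $b_0=32\sqrt{\log 2T}$, and $C_0$ is a universal constant fixed in App. C.

In words, everything that $V$ misses must look like noise. The first test detects a weak signal spread over many clients, and the second a strong signal carried by a few. An admissible space always exists, namely the span of the coordinates of $a^1$.

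> **Algorithm 2.**
>
> 1. The server selects an admissible space $\hat V$ of smallest dimension $r$. It also selects a set $\mathcal H_0$ of at most $9^r$ hypotheses such that $\|g\|_\infty\le2\max_{\mathcal H_0}|g|$ for all $g\in\hat V$ (Lemma C.3).
> 2. Client $t$ finds $\hat g_t\in\hat V$ minimizing $\max_{\mathcal H_0}|g-\hat{\mathcal L}^3_t|$.
> 3. It defines $\bar{\mathcal L}_t(h)$ by clipping $\hat g_t(h)$ to the interval $\hat{\mathcal L}_t^3(h)\pm\tau_t$, where $\tau_t=C_0\sqrt{d_\delta/n_t}$.
> 4. It outputs a minimizer of $\bar{\mathcal L}_t$, up to an additive $1/n_t$. A client whose personal fold is empty outputs any hypothesis.

**Theorem 4.1.** *Under Assumptions 1 and 2, fix any client $t$, seen or unseen. With probability at least $1-\delta$, Algorithm 2 satisfies both $\mathcal E_t\lesssim\sqrt{d_\delta/n_t}$ and*
$$\mathcal E_t\lesssim\sqrt{\frac{M+\log(1/\delta)}{n_t}}+\min\Big\{\omega_t\big(d_\delta+\sqrt{Td_\delta},\,0\big),\ \omega_t\big(d_\delta,\sqrt{\log2T}\big)\Big\}.\tag{7}$$

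The proof is in App. C. As an example, take a client with $N$ samples whose weights are shared by $k$ training clients of the same size. By (3), at constant confidence its excess risk is $O\big(\sqrt{(M+\log T)/N}+\sqrt{d/(kN)}\big)$. The second term is what the group would obtain by pooling its data, although its members are unknown and may form a tiny minority.

More generally, Theorem 4.1 matches Proposition 2.2 around every weight matrix.

**Corollary 4.2.** *In the VC setting, fix $\Pi$ and $t$. Let $\varepsilon_t^*(b)$ be the infimum of the excess risks that can be guaranteed to client $t$ with probability $9/10$, over all components and all weight matrices in $\mathcal N_b$. For $b=\sqrt{\log2T}$,*
$$\rho_t(b)\ \lesssim\ \varepsilon_t^*(b)\ \lesssim\ \rho_t(b)+\sqrt{M/n_t}.$$
*If $T\le d$, the same holds for $b=0$. Algorithm 2 attains both upper bounds without knowing $\Pi$ or $M$.*

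This answers the question of [2] client by client. When $M\ll\min\{d,n_t\}$, client $t$ can improve on the local rate $\min\{1,\sqrt{d/n_t}\}$ by a large factor, uniformly over $\mathcal N_b$, if and only if $\omega_t(d,b)$ is much smaller than that rate. When $T\le d$, not knowing anyone's weights costs only a constant factor and an additive $\sqrt{M/n_t}$.

### 4.2 Serving Unseen Clients from Two Samples per Client

**Corollary 4.3.** *Consider the population model under Assumptions 1 and 2. Suppose that*
$$N\ge2,\qquad N'\ge\frac{CM}{\varepsilon^2},\qquad T\ge C\Big(M+\frac{Md}{N\varepsilon^2}+\frac{M^2d}{N^2\varepsilon^4}\Big).$$
*Then Algorithm 2 gives the unseen client excess risk at most $\varepsilon$ with probability at least $9/10$.*

No diversity condition is imposed on the law of the weights. In the VC setting with $M\ge2$, $2\le N\le c/\varepsilon^2$ and $CM/\varepsilon^2\le N'\le cd/\varepsilon^2$, the last term dominates. By Proposition 2.3, the optimal number of training clients is then $\Theta\big(M^2d/(N^2\varepsilon^4)\big)$. With $N=1$, no number of training clients suffices.

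## 5 Conclusion

The mixture assumption of [2] is by itself enough for personalized FL, for every VC class. It replaces the $Td$ degrees of freedom of local training by $M(T+d)$, and this is optimal. The gain of each client is governed by an explicit modulus of the weights.

Several questions remain. Our polynomial-time guarantee covers smooth losses and the average client, and we do not know when (7) can be attained efficiently. We have also not studied fast rates under low classification noise, or the cost of privacy.

## References

[1] P. Kairouz et al. Advances and open problems in federated learning. *Found. Trends Mach. Learn.*, 2021.

[2] O. Marfoq, G. Neglia, A. Bellet, L. Kameni, R. Vidal. Federated multi-task learning under a mixture of distributions. *NeurIPS*, 2021.

[3] Y. Wu et al. Personalized federated learning under mixture of distributions. *ICML*, 2023.

[4] Y. Tian, H. Weng, Y. Feng. Towards the theory of unsupervised federated learning: non-asymptotic analysis of federated EM algorithms. *ICML*, 2024.

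[5] H. A. Salehi, M. Mahdavi, A. A. Mahyari, M. H. Amini. From task mixtures to specialized experts. arXiv:2610.00580, 2026.

[6] Y. Rabani, L. Schulman, C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

[7] J. Katz-Samuels, G. Blanchard, C. Scott. Decontamination of mutual contamination models. *JMLR*, 2019.

[8] J. Fan, Z. T. Ke, Z. Shi. Optimal demixing of nonparametric densities. arXiv:2603.27457, 2026.

[9] K. Crammer, Y. Mansour. Learning multiple tasks using shared hypotheses. *NeurIPS*, 2012.

[10] Y. Deng, M. Qiao. Collaborative learning with different labeling functions. arXiv:2402.10445, 2024.

[11] J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

[12] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

[13] M. Even, L. Massoulié, K. Scaman. Sample optimality and all-for-all strategies in personalized federated and collaborative learning. arXiv:2201.13097, 2022.

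[14] J.-B. Fermanian, B. Le Bars, A. Bellet. Adaptive personalized federated learning via multi-task averaging of kernel mean embeddings. arXiv:2603.02233, 2026.

[15] Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, K. Wu. A theory of multiple-source adaptation with limited target labeled data. *AISTATS*, 2021.

[16] S. Hanneke, S. Kpotufe. A no-free-lunch theorem for multitask learning. *Ann. Statist.*, 2022.

[17] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[18] H. P. Wynn. The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.*, 1970.

[19] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[20] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

[21] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

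[22] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[24] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.

# Appendix

## A Proofs of the Impossibility Results

Fix points $x_1,\dots,x_d$ shattered by $\mathcal H$. For $k\le d$ and $w\in[-1,1]^k$, let $Q_w$ be the law under which $x$ is uniform on $\{x_1,\dots,x_k\}$ and $\mathbb E[y\mid x_i]=w_i$. We use four elementary facts.

- The map $w\mapsto Q_w$ is affine.
- $\mathrm{KL}(Q_w\|Q_0)\le\chi^2(Q_w\|Q_0)=\|w\|^2/k$.
- For $\zeta\in\{\pm1\}^k$ and $\beta\in[0,1]$, the excess risk of any classifier under $Q_{\beta\zeta}$ is $\beta$ times the fraction of the $k$ points on which it disagrees with $\zeta$.
- For any observation $O$ and any fixed law $Q$, $I(\zeta;O)\le\mathbb E\,\mathrm{KL}(\mathbb P_{O\mid\zeta}\|Q)$.

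All sign vectors below are independent and uniform. A failure probability of $1/7$ on average over them implies the same for some fixed choice.

### A.1 Proof of Proposition 2.1

First let $k=\min\{\lfloor M/2\rfloor,d\}$, and take as components the $2k$ point masses at $(x_i,\pm1)$. Client $t$ has law $Q_{\beta_1\zeta^t}$, where $\zeta^t\in\{\pm1\}^k$ and $\beta_1^2=\min\{1,k/(8N)\}$. This law is a mixture of the components. The data carry information at most $N\beta_1^2\le k/8$ about each $\zeta^t$.

Next let $k'=\min\{M,T\}$, and split the clients into $k'$ groups of size at most $2T/k'$. Group $j$ has law $Q_{\beta_2\zeta^j}$, where $\zeta^j\in\{\pm1\}^d$ and $\beta_2^2=\min\{1,dk'/(16NT)\}$. The data carry information at most $2NT\beta_2^2/k'\le d/8$ about each $\zeta^j$.

In construction $i\in\{1,2\}$, Lemma A.1 shows that the disagreement fraction, averaged over clients, has mean at least $1/4$. Hence $\frac1T\sum_t\mathcal E_t\ge\beta_i/8$ with probability at least $1/7$. Finally,
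$$\beta_1^2\gtrsim\min\Big\{1,\frac dN,\frac MN\Big\},\qquad\beta_2^2\gtrsim\min\Big\{1,\frac dN,\frac{Md}{NT}\Big\},$$
so $\max\{\beta_1,\beta_2\}\gtrsim\varepsilon^*$. ∎

### A.2 Proof of Proposition 2.2

Scale down a maximizer in the definition of $\omega_t(d,b)$ to obtain a feasible $v$ with $\langle\pi_t,v\rangle=\rho_t(b)$. Put $v'=(v,1,-1)$. For $s\in[T]\setminus\{t\}$, let
$$z_s=\langle\pi_s,v\rangle,\qquad\alpha_s=\frac{\min\{|z_s|,\,b/\sqrt{n_s}\}}{1+|z_s|}.$$
Form $\pi_s'$ from $(1-\alpha_s)\pi_s$ by placing weight $\alpha_s$ on the extra component whose entry in $v'$ is $-\operatorname{sign}z_s$. (If $z_s=0$, then $\alpha_s=0$.) Then $\Pi'\in\mathcal N_b$ and
$$\sqrt{n_s}\,|\langle\pi_s',v'\rangle|=(\sqrt{n_s}\,|z_s|-b)_+.$$

Take the components $Q_{v_m'\zeta/4}$ with $\zeta\in\{\pm1\}^d$. Client $s$ then has law $Q_{\langle\pi_s',v'\rangle\zeta/4}$. The data of the training clients and of client $t$ carry information at most
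$$\frac1{16}\Big(\sum_{s\in[T]\setminus\{t\}}(\sqrt{n_s}|z_s|-b)_+^2+n_t\rho_t(b)^2\Big)\le\frac d8$$
about $\zeta$. Client $t$ has $\beta=\rho_t(b)/4$, so Lemma A.1 gives the claim. ∎

### A.3 Proof of Proposition 2.3

Let $k=\lfloor M/2\rfloor$ and $\beta=9\varepsilon$. For $c$ small enough, $N\beta^2\le1$ and $N'\beta^2\le d/16$. Take the $2k$ components $Q_{\xi\beta\zeta^j}$, where $j\le k$, $\xi=\pm1$ and $\zeta^j\in\{\pm1\}^d$. Each client picks a type $(j,\xi)$ uniformly and draws all its data from that component.

Given the sign vectors, let $\mathbb P_\zeta$ be the law of one training dataset, and put $r_{jj'}=\langle\zeta^j,\zeta^{j'}\rangle/d$. Expanding the squared likelihood ratio, with $j,j',\xi$ independent and uniform, gives
$$\chi^2(\mathbb P_\zeta\|Q_0^{\otimes N})=\mathbb E_{j,j',\xi}\,(1+\xi\beta^2r_{jj'})^N-1.$$
This vanishes when $N=1$. In general only even powers survive the average over $\xi$, so it is at most
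$$\mathbb E_{j,j'}\cosh(N\beta^2r_{jj'})-1\le N^2\beta^4\,\mathbb E_{j,j'}\,r_{jj'}^2.$$
Averaging also over the sign vectors, $\mathbb E\,r_{jj'}^2\le1/k+1/d\le2/k$.

The training data therefore carry information at most $2TN^2\beta^4/k$ about $(\zeta^1,\dots,\zeta^k)$. By independence and symmetry, they carry at most $2TN^2\beta^4/k^2$ about each $\zeta^j$, and none if $N=1$. Under the hypothesis on $T$, this bound is at most $d/16$.

Now reveal the type $(j,\xi)$ of the unseen client. Given $\zeta^j$, its data are independent of the training data, so they add at most $N'\beta^2\le d/16$ to the information. By Lemma A.1, its excess risk is at least $\beta/8>\varepsilon$ with probability at least $1/7$. ∎

### A.4 Supporting Lemma

The following is a standard information-theoretic form of Assouad's argument.

**Lemma A.1.** *Let $\zeta$ be uniform on $\{\pm1\}^k$, and let $\hat h$ be a random classifier with $I(\zeta;\hat h)\le k/8$. Then the fraction of $i\le k$ with $\hat h(x_i)\ne\zeta_i$ has mean at least $1/4$. Moreover, any $[0,1]$-valued variable with mean at least $1/4$ is at least $1/8$ with probability at least $1/7$.*

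*Proof.* Let $p_i=\mathbb P(\hat h(x_i)\ne\zeta_i)$, let $\bar p$ be their average, and let $H$ be the binary entropy. Independence of the coordinates, Fano's inequality and Pinsker's inequality give
$$\frac k8\ge\sum_iI(\zeta_i;\hat h(x_i))\ge\sum_i\big(\log2-H(p_i)\big)\ge2\sum_i\big(\tfrac12-p_i\big)^2\ge2k\big(\tfrac12-\bar p\big)^2.$$
Hence $\bar p\ge1/4$. The last claim follows from $\mathbb EF\le\frac18+\frac78\,\mathbb P(F\ge\frac18)$. ∎

## B Analysis of FedSpan

### B.1 Proof of Theorem 3.2

By Lemma B.2(b) with $W=\mathbb R^T$, with probability at least $1-\delta$ we have $\|a(h)-u(h)\|\le\gamma$ for all $h$. Also $\|a(h)\|\le\sqrt n$. Lemma B.1 then bounds the number of updates and gives $\operatorname{rank}P\le2M$.

At termination, $q_S(a(h))\le10\kappa$ for all $h$. By Lemma B.1, $\|a(h)-Pa(h)\|^2\le20\kappa\gamma^2$. Note that $(Pa(h))_t=\sqrt{n_t}\,\mathcal L_t^P(h)$ and $(1+\sqrt{20\kappa})^2\le30\kappa$. Proposition 3.1, with $W$ the range of $P$, yields
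$$n_t\|\mathcal L_t^P-\mathcal L_t\|_\infty^2\le30\kappa\,\ell_t\gamma^2,\qquad\sum_t\ell_t\le3M.$$
Since $\mathcal E_t\le2\|\mathcal L_t^P-\mathcal L_t\|_\infty+1/\sqrt n$, summing over $t$ proves (4). ∎

### B.2 Proof of Theorem 3.4

**Noise level.** Let $G(\theta)=\mathbb E\,\hat G(\theta)$. By Assumption 1, $G(\theta)y\in U$ for all $\theta$ and $y$. Put $D=\hat G-G$. For fixed $\theta$ and unit vectors $w,y$, the variable $w^\top D(\theta)y$ is sub-Gaussian with parameter $\sigma$.

The norm $\|D(\theta)\|_{\rm op}$ is at most twice the maximum of this variable over $1/4$-nets of the two spheres, which give at most $9^{T+p}$ pairs [23, Section 4.4]. The map $D$ is $2L\sqrt n$-Lipschitz in Frobenius norm. The set $\Theta$ has a $\sigma/(2L\sqrt n)$-net of size at most $(1+4LR\sqrt n/\sigma)^p$. By a union bound, with probability at least $1-\delta$,
$$\sup_\theta\|D(\theta)\|_{\rm op}\le\sigma+2\sigma\sqrt{2\Big((T+p)\log9+p\log\big(1+\tfrac{4LR\sqrt n}\sigma\big)+\log\tfrac1\delta\Big)}\le\gamma.$$
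On this event every probe is within $\gamma$ of $U$ and has norm at most $B\sqrt n$. Lemma B.1 bounds the number of updates.

**Cost of a search.** Let $F=\mathcal L_t^P$. By Cauchy–Schwarz, $\sum_s|P_{ts}|\sqrt{n_s/n_t}\le\sqrt n$. So $F$ is $\bar L$-smooth with $\bar L=L\sqrt n$, and it varies by at most $BR\sqrt n$ on $\Theta$.

Consider a projected gradient step $\theta\mapsto\theta^+$ of size $1/\bar L$. It decreases $F$ by at least $\frac{\bar L}2\|\theta^+-\theta\|^2$. It also satisfies $\bar L(\theta-\theta^+)-\nabla F(\theta)\in\mathsf N_\Theta(\theta^+)$, so $\mathcal G(F,\theta^+)\le2\bar L\|\theta^+-\theta\|$. The shortest of $K$ steps therefore ends at a point with $\mathcal G^2\le8LBRn/K$. For the stated $K$, this is at most $\gamma^2/n$.

**Accuracy.** At termination, $q_S(\hat G(\theta_t)y)\le10$ for every $t$ and every unit vector $y$. Apply Lemma B.1 and Proposition 3.1 with $a=\hat G(\theta_t)y$ and $u=G(\theta_t)y$, and maximize over $y$. This gives
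$$n_t\|\nabla\mathcal L_t^P(\theta_t)-\nabla\mathcal L_t(\theta_t)\|^2\le30\,\ell_t\gamma^2,\qquad\sum_t\ell_t\le3M.$$
The measure $\mathcal G$ is 1-Lipschitz in the gradient. Hence $\mathcal G(\mathcal L_t,\theta_t)^2\le2\gamma^2/n+60\ell_t\gamma^2/n_t$, and summing proves (5).

Finally, suppose that $\mathcal L_t$ is $\mu$-strongly convex with $\mu\ge0$. Let $\nu\in\mathsf N_\Theta(\theta_t)$ attain the distance defining $\mathcal G=\mathcal G(\mathcal L_t,\theta_t)$. For every $\theta\in\Theta$,
$$\mathcal L_t(\theta_t)-\mathcal L_t(\theta)\le\langle\nabla\mathcal L_t(\theta_t)+\nu,\ \theta_t-\theta\rangle-\tfrac\mu2\|\theta_t-\theta\|^2.$$
The right side is at most $R\,\mathcal G$, and at most $\mathcal G^2/(2\mu)$ if $\mu>0$. ∎

### B.3 Supporting Lemmas

**Lemma B.1.** *Suppose that every probe satisfies $\operatorname{dist}(a,U)\le\gamma$ and $\|a\|\le A$. Then FedSpan makes at most $2M\big(1+\log(1+A^2/\gamma^2)\big)$ updates. At all times, $\operatorname{rank}P\le2M$ and $\|y-Py\|^2\le2\gamma^2q_S(y)$ for every $y\in\mathbb R^T$.*

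*Proof.* By induction, $\operatorname{tr}((I-P_U)S)\le M$ and $\operatorname{tr}S\le MA^2/\gamma^2$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $S$, padded with zeros. Since $\operatorname{tr}(P_US)\le\sum_{j\le M}\mu_j$, we have $\sum_{j>M}\mu_j\le M$. It follows that at most $2M$ eigenvalues exceed 1, and that
$$\sum_j\frac{\mu_j}{1+\mu_j}\le2M,\qquad\Psi(S):=\log\det(I+S)\le M\log(1+A^2/\gamma^2)+M.$$

Consider an update. Replacing $S$ by $(1-\eta)S$ changes $\Psi$ by
$$\sum_j\log\Big(1-\frac{\eta\mu_j}{1+\mu_j}\Big)\ge-\frac\eta{1-\eta}\cdot2M=-\frac12.$$
We have $(I+(1-\eta)S)^{-1}\succeq(I+S)^{-1}$. By the matrix determinant lemma, adding the rank-one term then increases $\Psi$ by at least $\log(1+\eta Mq_S(a))\ge\log3$. Each update thus increases $\Psi$ by more than $1/2$. As $\Psi(0)=0$, the bound on the number of updates follows.

For the last claim, all eigenvalues of $S$ on the range of $I-P$ are at most 1, so $I-P\preceq2(I+S)^{-1}$. ∎

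**Lemma B.2.** *Under Assumption 2, let each client $s\in[T]$ use a fixed fold of $m_s\ge n_s/5$ samples. Let $e_s(h)$ be $\sqrt{n_s}$ times the difference between the empirical risk on this fold and $\mathcal L_s(h)$. Let $x\ge0$.*

*(a) For fixed $w\in\mathbb R^T$, the variable $\sup_h|\langle w,e(h)\rangle|$ has mean at most $8\|w\|\sqrt d$. It exceeds $8\|w\|\sqrt{d+x}$ with probability at most $e^{-x}$.*

*(b) For a fixed subspace $W$ of dimension $k$, the variable $\sup_h\|P_We(h)\|$ exceeds $16\sqrt{d+2k+x}$ with probability at most $e^{-x}$.*

*Proof.* Fix finitely many points $z_i$ and weights $\alpha_i$. Apply Assumption 2 to the list that repeats each $z_i$ exactly $\lfloor K\alpha_i^2\rfloor$ times, divide by $\sqrt K$, and let $K\to\infty$. The central limit theorem and Fatou's lemma give
$$\mathbb E\sup_h\Big|\sum_ig_i\alpha_i\,l(h;z_i)\Big|\le\|\alpha\|\sqrt d,$$
where the $g_i$ are independent standard Gaussians. By Jensen's inequality, the same bound holds for uniform signs with an extra factor $\sqrt{\pi/2}$.

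Now $\langle w,e(h)\rangle$ is a centered weighted sum of independent losses. Its weights are $w_s\sqrt{n_s}/m_s$, each repeated $m_s$ times, so $\|\alpha\|\le\sqrt5\|w\|$. By symmetrization, the mean of the supremum is at most $\sqrt{2\pi d}\,\|\alpha\|$. By McDiarmid's inequality, the supremum exceeds its mean by more than $\|\alpha\|\sqrt{x/2}$ with probability at most $e^{-x}$. This proves (a).

For (b), take a $1/2$-net of the unit sphere of $W$ with at most $5^k\le e^{2k}$ points. The norm $\|P_We(h)\|$ is at most twice the maximum of $\langle w,e(h)\rangle$ over the net. Apply (a) to each net point, with $x+2k$ in place of $x$. ∎

## C Individual Guarantees

Throughout, $e^j(h)=a^j(h)-u(h)$ is the noise on shared fold $j\in\{1,2\}$.

### C.1 Proof of Theorem 4.1

If $n_t\le2$, both claims follow from $\mathcal E_t\le1$. Otherwise the personal fold has at least $n_t/3$ samples.

**Good event.** Let $x=\log(8/\delta)$, so that $d+x\lesssim d_\delta$. Apply Lemmas C.1, C.2 and B.2. For a suitable universal $C_0$, the following hold with probability at least $1-7e^{-x}$, for all $\varphi\in\Phi$ and $j\in\{1,2\}$:
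$$|\langle e^1(\varphi),e^2(\varphi)\rangle|\le\Gamma,\qquad\operatorname{dist}\big(e^1(\varphi),[-b_0,b_0]^T\big)\le C_0\sqrt{d_\delta},\tag{8}$$
$$\|P_Ue^j(\varphi)\|\le C_0\sqrt{d_\delta+M},\qquad\|\hat{\mathcal L}_t^3-\mathcal L_t\|_\infty\le\tau_t.\tag{9}$$
The last bound is Lemma B.2(a) for a single client. The lemmas give the other bounds for single hypotheses or pairs of hypotheses. They extend to $\Phi$ by bilinearity for the inner product, and by convexity and symmetry for the remaining two.

By (9), $\mathcal L_t(h)$ lies in the clipping interval. Therefore
$$\mathcal E_t\le2\|\bar{\mathcal L}_t-\mathcal L_t\|_\infty+\frac1{n_t}\le2\min\big\{2\tau_t,\ \|\hat g_t-\mathcal L_t\|_\infty\big\}+\frac1{n_t}.\tag{10}$$
This proves the first claim. It also proves (7) if $M>d$, so assume from now on that $M\le d$.

**The selected space is small.** Let $V^*=\operatorname{span}\{\tilde{\mathcal L}_1,\dots,\tilde{\mathcal L}_M\}$. If $\varphi\perp V^*$, then $u(\varphi)=0$ and $a^j(\varphi)=e^j(\varphi)$. By (8), $V^*$ is admissible. Hence $r\le M$.

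**The selected space approximates the client's risk.** Let $\varphi\in\Phi$ with $\varphi\perp\hat V$, and write $u=u(\varphi)\in U$. By (6), (8) and (9),
$$\begin{aligned}\|u\|^2&=\langle a^1(\varphi),a^2(\varphi)\rangle-\langle e^1(\varphi),e^2(\varphi)\rangle-\langle u,e^1(\varphi)+e^2(\varphi)\rangle\\&\le2\Gamma+2C_0\|u\|\sqrt{d_\delta+M}.\end{aligned}$$
Since $M\le d$, this gives $\|u\|^2\lesssim d_\delta+\sqrt{Td_\delta}$. Moreover, $u=a^1(\varphi)-e^1(\varphi)$, so (6) and (8) give
$$\sum_s(|u_s|-2b_0)_+^2=\operatorname{dist}\big(u,[-2b_0,2b_0]^T\big)^2\le4C_0^2d_\delta.$$

Put $v_m=\tilde{\mathcal L}_m(\varphi)\in[-1,1]$. Then $u_s=\sqrt{n_s}\langle\pi_s,v\rangle$ and $\mathcal L_t(\varphi)=\langle\pi_t,v\rangle$. Let $\bar\omega$ denote the minimum in (7). The two bounds on $u$, together with Definition 1 and (1), show that $\mathcal L_t(\varphi)\le C\bar\omega$. This holds for every such $\varphi$, so Lemma C.3(a) provides $g^*\in\hat V$ with $\|g^*-\mathcal L_t\|_\infty\le C\bar\omega$.

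**Personalization.** The set $\mathcal H_0$ is independent of the personal fold. Condition on the shared folds and apply Hoeffding's inequality with a union bound. With probability at least $1-e^{-x}$,
$$\Delta:=\max_{\mathcal H_0}|\hat{\mathcal L}_t^3-\mathcal L_t|\lesssim\sqrt{(r+x)/n_t}.$$
By the choice of $\hat g_t$, both $\hat g_t$ and $g^*$ are within $C\bar\omega+\Delta$ of $\hat{\mathcal L}_t^3$ on $\mathcal H_0$. Their difference belongs to $\hat V$, so $\|\hat g_t-g^*\|_\infty\le4(C\bar\omega+\Delta)$. Thus $\|\hat g_t-\mathcal L_t\|_\infty\le5C\bar\omega+4\Delta$.

Substituting in (10) and using $r\le M$ proves (7). The total failure probability is at most $8e^{-x}=\delta$. ∎

### C.2 Proof of Corollary 4.2

The lower bound is Proposition 2.2, since $1/7>1/10$.

For the upper bound, let $\Pi'\in\mathcal N_b$ have modulus $\omega_t'$. Let $v'\in[-1,1]^{M+2}$, and let $v$ be its first $M$ coordinates. Then
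$$\langle\pi_t',v'\rangle=\langle\pi_t,v\rangle,\qquad\sqrt{n_s}\,|\langle\pi_s',v'\rangle-\langle\pi_s,v\rangle|\le2b\quad(s\in[T]).$$
Hence $\omega_t'(a,b)\le\omega_t(a,3b)\le3\omega_t(a,b)$, by monotonicity and (1).

Apply Theorem 4.1 with $M+2$ components and $\delta=1/10$. For $b=\sqrt{\log2T}$, use the second modulus in (7). For $b=0$ and $T\le d$, use the first, noting that $d_\delta+\sqrt{Td_\delta}\lesssim d$. In both cases, (1) and the bound $\mathcal E_t\lesssim\sqrt{d/n_t}$ finish the proof. ∎

### C.3 Proof of Corollary 4.3

Give the unseen client index 0, and let $\lambda=\pi_0^\top\big(\sum_{s=0}^T\pi_s\pi_s^\top\big)^+\pi_0$. The $T+1$ analogous quantities are exchangeable and sum to at most $M$, so $\mathbb E\lambda\le M/T$. If $T\ge40M$, Markov's inequality gives $\lambda\le20M/T\le1/2$ with probability at least $19/20$.

By Cauchy–Schwarz, for every $v$,
$$\langle\pi_0,v\rangle^2\le\lambda\sum_{s=0}^T\langle\pi_s,v\rangle^2.$$
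On the event above, move the term $s=0$ to the left. This gives $\omega_0(a,0)^2\le2\lambda a/N\le40Ma/(NT)$.

Apply Theorem 4.1 conditionally on the weights, with $\delta=1/20$. With probability at least $9/10$ overall,
$$\mathcal E_0^2\lesssim\frac M{N'}+\frac{Md}{NT}+\frac MN\sqrt{\frac dT}.$$
The stated conditions then give $\mathcal E_0\le\varepsilon$. ∎

### C.4 Supporting Lemmas

The first lemma is a Chevet-type inequality for two independent empirical processes.

**Lemma C.1.** *For $x\ge0$, with probability at least $1-3e^{-x}$,*
$$\sup_{h,h'}|\langle e^1(h),e^2(h')\rangle|\lesssim d+x+\sqrt{T(d+x)}.$$

*Proof.* Let $\mathcal A=\{e^1(h):h\in\mathcal H\}$, and let $g$ be a standard Gaussian vector in $\mathbb R^T$. Define
$$\operatorname{rad}(\mathcal A)=\sup_{y\in\mathcal A}\|y\|,\qquad\operatorname{w}(\mathcal A)=\mathbb E_g\sup_{y\in\mathcal A}|\langle g,y\rangle|.$$
By Lemma B.2(a), $\mathbb E\operatorname{w}(\mathcal A)\le8\sqrt{Td}$. Changing one sample of client $s$ changes $\operatorname{w}(\mathcal A)$ by at most $\sqrt{n_s}/m_s$, where $m_s$ is the fold size. The squares of these bounds, over all samples, sum to at most $5T$. Lemma B.2(b) and McDiarmid's inequality give, with probability at least $1-2e^{-x}$,
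$$\operatorname{rad}(\mathcal A)\lesssim\sqrt{T+d+x},\qquad\operatorname{w}(\mathcal A)\lesssim\sqrt{T(d+x)}.\tag{11}$$

Condition on the first fold. The majorizing measure theorem ([24, Theorem 2.10.1]; see also [23, Section 8.6]) provides sets $\mathcal A_k\subseteq\mathcal A$ with $|\mathcal A_k|\le2^{2^k}$ such that
$$\sup_{y\in\mathcal A}\sum_{k\ge0}2^{k/2}\operatorname{dist}(y,\mathcal A_k)\lesssim\operatorname{w}(\mathcal A).$$
Let $X(y)=\sup_{h'}|\langle y,e^2(h')\rangle|$, which is a seminorm on $\mathbb R^T$. Let $k_0$ be the least integer with $2^{k_0}\ge d+x$. Put $\mathcal B_{k_0}=\mathcal A_{k_0}$, and for $k>k_0$ let $\mathcal B_k=\{y-y':y\in\mathcal A_k,\ y'\in\mathcal A_{k-1}\}$. Then $|\mathcal B_k|\le2^{2^{k+1}}$.

Apply Lemma B.2(a) to each vector of $\mathcal B_k$, with $x+2^{k+2}$ in place of $x$. The total failure probability is at most $e^{-x}\sum_{k\ge0}e^{-2^{k+1}}\le e^{-x}$. Outside the failure event,
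$$X(y)\le18\cdot2^{k/2}\|y\|\qquad\text{for all }k\ge k_0\text{ and }y\in\mathcal B_k.$$

For $y\in\mathcal A$, let $y_k$ be a nearest point of $\mathcal A_k$. Then $y_k\to y$, and
$$X(y)\le X(y_{k_0})+\sum_{k>k_0}X(y_k-y_{k-1})\lesssim\sqrt{d+x}\,\operatorname{rad}(\mathcal A)+\operatorname{w}(\mathcal A).$$
Combining this with (11) proves the lemma. ∎

**Lemma C.2.** *For $x\ge0$, with probability at least $1-e^{-x}$,*
$$\sup_h\operatorname{dist}\big(e^1(h),[-b_0,b_0]^T\big)\le16\sqrt{d+x}.$$

*Proof.* Apply Lemma B.2(b) to the coordinate subspace of each nonempty $J\subseteq[T]$, with $x+|J|\log2T$ in place of $x$. The total failure probability is at most $e^{-x}\sum_{k\ge1}T^k(2T)^{-k}=e^{-x}$. Outside the failure event, for all $J$ and $h$,
$$\sum_{s\in J}e_s^1(h)^2\le256(d+x)+256|J|(2+\log2T)\le256(d+x)+|J|\,b_0^2.$$
Take $J=\{s:|e^1_s(h)|>b_0\}$, and use $(|y|-b_0)^2\le y^2-b_0^2$ for $|y|\ge b_0$. ∎

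**Lemma C.3.** *Let $V$ be an $r$-dimensional space of bounded functions on $\mathcal H$.*

*(a) If $f$ is bounded and $f(\varphi)\le\rho$ for all $\varphi\in\Phi$ with $\varphi\perp V$, then $\|f-g\|_\infty\le\rho$ for some $g\in V$.*

*(b) There is a nonempty $\mathcal H_0\subseteq\mathcal H$ with $|\mathcal H_0|\le9^r$ such that $\|g\|_\infty\le2\max_{\mathcal H_0}|g|$ for all $g\in V$.*

*Proof.* We start with (b), which is trivial for $r=0$. Take a $1/4$-net of the unit sphere of $(V,\|\cdot\|_\infty)$ with at most $9^r$ points. For each net point $g'$, put in $\mathcal H_0$ a hypothesis $h$ with $|g'(h)|\ge3/4$. Every $g$ of norm 1 then satisfies $\max_{\mathcal H_0}|g|\ge1/2$.

For (a), let $\mathcal H'\supseteq\mathcal H_0$ be finite. Linear programming duality gives
$$\min_{g\in V}\max_{\mathcal H'}|f-g|=\max\{f(\varphi):\varphi\in\Phi,\ \operatorname{supp}\varphi\subseteq\mathcal H',\ \varphi\perp V\}\le\rho.$$
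So the set $\{g\in V:\max_{\mathcal H'}|f-g|\le\rho\}$ is nonempty, and by (b) it is compact. As $\mathcal H'$ varies, these sets have the finite intersection property. Any $g$ in their intersection satisfies the claim. ∎
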